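# Gaussian tails for distributed estimation of spiked eigenvalues under four moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted averages of local spiked eigenvalue estimators are asymptotically normal as soon as the data have four moments, but their error probabilities may decay only polynomially. We ask whether some estimator has the *tails* of the limiting normal law under the same assumptions. We show that one does, for every simple spike beyond either phase transition, when the dimension is proportional to the sample size $n$. Each of a fixed number of machines sends one trimmed eigenvalue estimate. The combined estimator equals the usual one with probability tending to one. With probability $1-\delta$, for all $\delta\ge e^{-cn}$, its error is at most $(1+\varepsilon)\sqrt{2\log(2/\delta)}$ asymptotic standard errors. The constant is optimal already for Gaussian data on one machine, and the estimator tolerates adversarial contamination.

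## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, sample eigenvalues do not estimate their population counterparts consistently. If the population covariance is the identity and $p/n\to y\in(0,1)$, they follow the Marčenko–Pastur (M-P) law $F_y$ on
$$[a,b]=[(1-\sqrt y)^2,(1+\sqrt y)^2].$$
In the spiked population model of [12], finitely many population eigenvalues differ from one. A spike $\alpha$ with $|\alpha-1|>\sqrt y$ creates a sample eigenvalue near $\phi(\alpha)=\alpha+y\alpha/(\alpha-1)$ [5]. This outlier is asymptotically normal under a finite fourth moment [4, 11, 24], so inverting $\phi$ gives a root-$n$ consistent estimator.

For data stored on several machines, Yan and Hu [22] average such local estimators with optimal weights. A streaming extension appears in [23]. Theorem 5 of [22] further asserts that, under four moments, the error has sub-Gaussian norm $O(n^{-1/2})$. Its proof deduces convergence of moments from weak convergence, and the assertion fails for that estimator (Remark 1). It does, however, suggest a question. *Do four moments suffice for some estimator of a spike to have Gaussian tails, with the variance of the central limit theorem (CLT)?*

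Known results do not settle this. For a scalar mean, Gaussian tails with the sharp constant are attainable under finite variance [8, 14]. For covariance matrices, the best estimators under four moments have operator norm error of order $\sqrt{(p+\log(1/\delta))/n}$ in the present model [1, 17, 18, 19], which does not tend to zero. Local laws locate outliers within $n^{-1/2+\varepsilon}$ with probability $1-n^{-D}$, but require all moments [6].

The two usual remedies for heavy tails also fail. The independent entries cannot be truncated, because only an unknown linear mixture of them is observed. A median of block estimators needs about $\log(1/\delta)$ blocks, and the outlier disappears from every block once there are more than $(\alpha-1)^2/y$ of them.

This paper answers the question affirmatively, with the sharp constant and with no separation condition beyond that of the CLT. To our knowledge, even the rate $\sqrt{\log(1/\delta)/n}$ was not known under these assumptions. The main step shows that the outlier theory survives every change of measure of cost $e^{o(n)}$ that alters the conditional law of each observation by a bounded factor.

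Several ingredients have precedents. Reweighting observations to lower an eigenvalue is standard in robust mean estimation [21]. Extensions that are stable in Hamming distance, and exponential tilts with bounded sensitivity, are used in differential privacy [13, 16]. Proving concentration by a change of measure goes back to [15], and Lemma 5 is related to the barrier method of [20].

Section 2 describes the model. Section 3 defines the estimator, and Section 4 gives its error bounds and their optimality. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Problem setup

We observe $Vx_1,\dots,Vx_n$, where $X=(x_1,\dots,x_n)=(x_{li})_{p\times n}$ and $V$ is an unknown real $p\times p$ matrix. Put
$$W=n^{-1}XX^\top,\qquad S=VWV^\top,\qquad T=V^\top V=I+\sum_{l=1}^M(\alpha_l-1)u_lu_l^\top .$$
Here $U=(u_1,\dots,u_M)$ has orthonormal columns, and $M$ and $\alpha_1\ge\dots\ge\alpha_M>0$ are fixed. The population covariance $VV^\top$ has the same eigenvalues as $T$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are always listed in decreasing order.

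**Assumption 1.** $y_n=p/n\to y\in(0,1)$.

**Assumption 2.** The $x_{li}$ are i.i.d. real variables whose law does not depend on $n$, with mean $0$, variance $1$ and fourth moment $\gamma_4<\infty$.

**Assumption 3.** The spikes outside $[1-\sqrt y,1+\sqrt y]$, called *distant*, are simple. The target $\alpha_k$ is distant.

Let $M_b$ spikes lie above this interval and $M_a$ below it. Set $j=k$ if $k\le M_b$, and $j=p-M+k$ otherwise. Let $\phi_n$ be $\phi$ with $y_n$ in place of $y$. Let $\chi_n$ be the inverse of $\phi_n$ on whichever of $[0,1-\sqrt{y_n}]$ and $[1+\sqrt{y_n},\infty)$ contains $\alpha_k$, extended continuously by constants. The usual estimator is $\hat\alpha=\chi_n(\lambda_j(S))$. Define
$$\sigma_n^2=(\gamma_4-3)\alpha_k^2\sum_{l=1}^pu_{kl}^4+\frac{2\alpha_k^2(\alpha_k-1)^2}{(\alpha_k-1)^2-y_n},\qquad \tau_n=\phi_n'(\alpha_k)\,\sigma_n. \tag{1}$$
Both are bounded away from zero and infinity, since $\gamma_4\ge1$.

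**Lemma 1** (known results). *Under Assumptions 1–3:*

(a) *$\sqrt n\,\{\lambda_j(S)-\phi_n(\alpha_k)\}/\tau_n$ converges weakly to $N(0,1)$.*

(b) *In probability, the spectral distribution of $W$ tends to $F_y$ and $\lambda_1(W)\to b$. If $M_a=0$, then $\lambda_p(S)\to a$.*

(c) *For nonreal $z$, $U^\top(W-z)^{-1}U\to\mathfrak m(z)I$ in probability, where $\mathfrak m(z)=\int(x-z)^{-1}dF_y(x)$.*

Part (a) is due to [4, 11, 24] and is quoted in the form of [22, Lemma 1], centered with $y_n$. Part (b) is in [3, 5], and (c) follows from [2] by polarization.

**Remark 1.** Write $\|Z\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}(\mathbb E|Z|^r)^{1/r}$. For $k=1\le M_b$,
$$\hat\alpha\ge\lambda_1(S)/2\ge\lambda_p(T)\max_{l,i}x_{li}^2/(2n).$$
Hence $\|\hat\alpha-\alpha_1\|_{\psi_2}=\infty$ even for Gaussian data. Clipping the estimator is no cure: for standardized Student $t_5$ entries, the same inequality gives $\mathbb P(\hat\alpha>\alpha_1+1)\ge cn^{-1/2}$.

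## 3. Weighted average of trimmed estimators

We allow a fraction $d_i$ of the $i$th observation to be discarded, at a price. For a constant $K>0$, put
$$S(d)=\frac1n\sum_{i=1}^n(1-d_i)Vx_ix_i^\top V^\top,\qquad \tilde\lambda_j=\min_{d\in[0,1]^n}\Big\{\lambda_j(S(d))+\frac{K\|d\|}{\sqrt n}\Big\}, \tag{2}$$
where $\|d\|$ is the Euclidean norm. The definition involves no confidence level.

**Proposition 1** (Stability). *The statistic $\tilde\lambda_j$ is continuous in the data, and $0\le\tilde\lambda_j\le\min\{\lambda_j(S),K\}$. Replacing any $N$ observations changes it by at most $K\sqrt{N/n}$.*

Now let a fixed number $m$ of machines hold independent samples of sizes $n_\ell$, with the same $V$, and let $n=\sum_\ell n_\ell$.

**Assumption 4.** Assumptions 1–3 hold on each machine. The limit $y_\ell$ and the law of the entries may depend on the machine.

Machine $\ell$ sends $\tilde\alpha^{(\ell)}=\chi_{n_\ell}(\tilde\lambda_j^{(\ell)})$, and the server returns
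$$\tilde\alpha=\sum_{\ell=1}^m\hat\omega_\ell\,\tilde\alpha^{(\ell)}. \tag{3}$$

**Assumption 5.** $(\hat\omega_\ell)=w_n(\tilde\alpha^{(1)},\dots,\tilde\alpha^{(m)})$, where $w_n$ takes values in the probability simplex and is Lipschitz, uniformly in $n$, on a fixed neighborhood of $(\alpha_k,\dots,\alpha_k)$.

Let $(\omega_\ell)=w_n(\alpha_k,\dots,\alpha_k)$, and let $\sigma_\ell,\tau_\ell$ be given by (1) on machine $\ell$. The asymptotic standard error is
$$s_n=\Big(\sum_\ell\omega_\ell^2\sigma_\ell^2/n_\ell\Big)^{1/2}\asymp n^{-1/2}.$$
Assumption 5 covers all deterministic weights, including the optimal ones, for which $s_n^{-2}=\sum_\ell n_\ell/\sigma_\ell^2$. It also covers the data-driven weights in Example 1 below.

**Theorem 1** (Agreement and asymptotic normality). *Let Assumptions 4–5 hold. There is $K_0$, depending only on the spikes, the $y_\ell$ and the fourth moments, such that the following holds for each fixed $K\ge K_0$. With probability tending to one, $\tilde\lambda_j^{(\ell)}=\lambda_j(S^{(\ell)})$ for all $\ell$. Consequently $(\tilde\alpha-\alpha_k)/s_n$ converges weakly to $N(0,1)$.*

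**Remark 2.** For $j=1$, (2) is a semidefinite program. For $k\le M_b$, let $\Lambda_k$ be defined by (2) with $\lambda_1+\dots+\lambda_k$ in place of $\lambda_j$, and let $\Lambda_0=0$. These programs are also semidefinite. Theorems 1 and 2 hold with $\Lambda_k-\Lambda_{k-1}$ in place of $\tilde\lambda_k$. Indeed, the proofs use only boundedness, continuity, the replacement bound (now with $2K$) and Lemma 7. All distant spikes above the bulk can thus be handled in polynomial time.

## 4. Statistical error analysis

Although trimming is rarely active, it gives the estimator the tails of its limit law.

**Theorem 2** (Gaussian tails). *Let Assumptions 4–5 hold, and fix $K\ge K_0$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for all large $n$:*

(i) *For every $0\le r\le c\sqrt n$,*
$$\mathbb P\big(|\tilde\alpha-\alpha_k|>r\,s_n\big)\le2\exp\{-(1-\varepsilon)r^2/2\}.$$

(ii) *$\|\tilde\alpha-\alpha_k\|_{\psi_2}\le Cs_n$.*

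(iii) *Outside an event of probability $e^{-cn}$, replacing any $N$ observations by arbitrary vectors changes $\tilde\alpha$ by at most $C\sqrt{N/n}$, simultaneously for all $N$.*

Part (ii) is the bound sought in [22]. By (iii), an adversary who corrupts $o(r^2)$ observations does not affect the leading constant in (i).

**Example 1.** Following Algorithm 1 of [22], take $\hat\omega_\ell\propto\{n_\ell(\bar\alpha-1)^2-p\}_+$, where $\bar\alpha$ is the mean of the $\tilde\alpha^{(\ell)}$. Use equal weights if all these numbers vanish. Suppose that $\sum_lu_{kl}^4\to0$. Whatever the laws of the entries, for large $n$ and all $\delta\ge e^{-cn}$, with probability at least $1-\delta$,
$$|\tilde\alpha-\alpha_k|\le(1+\varepsilon)\,2\alpha_k|\alpha_k-1|\sqrt{\frac{\log(2/\delta)}{n(\alpha_k-1)^2-mp}} .$$

Call an estimator *invariant* if it depends on each machine's sample only through the inner products of its observations. Both (3) and its untrimmed version are invariant.

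**Theorem 3** (Optimality of the constant). *Let the entries be Gaussian, $M=1$ and $\alpha_0>1+\max_\ell\sqrt{y_\ell}$. Let $r\to\infty$ with $r=o(\sqrt n)$, and put $\eta_n=r(\sum_\ell n_\ell/\sigma_\ell^2)^{-1/2}$, with $\sigma_\ell$ evaluated at $\alpha_0$. Every invariant estimator $\check\alpha$ satisfies*
$$\max_{\alpha=\alpha_0\pm\eta_n}\ \sup_V\ \mathbb P\big(|\check\alpha-\alpha|\ge\eta_n\big)\ge\exp\{-(1+o(1))r^2/2\},$$
*where $V$ ranges over the models with spike $\alpha$. If $m=1$, this holds for every estimator.*

## 5. Discussion

The four moments that give the CLT for a spike also give its Gaussian tail exponent, over the whole moderate deviation range. Only one tail of the usual local estimator needed repair: since $\lambda_j(S)\ge\tilde\lambda_j$, its lower tail already obeys Theorem 2(i).

The results have limitations. The number of machines is fixed. The constants in Theorem 2, and the sample size from which it applies, depend on the laws of the entries and not only on $\gamma_4$. Choosing $K\ge K_0$ requires prior information, although overestimating $K_0$ does not affect the leading constant. If the kurtosis term in (1) persists, the optimal weights involve further unknown quantities, and we do not treat their estimation. For spikes below the bulk, (2) is not convex and we know no efficient algorithm. We report no numerical study.

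## Appendix

Until the proofs of the theorems, we work on one machine with $n$ observations. Our statistics are unchanged by a rotation of the observations, so we take $V=T^{1/2}$.

Under the law $\mathbb P$ of $X$, let $\mathbb E_i$ denote conditional expectation given $x_1,\dots,x_i$, and let $\mathbb E^i$ denote integration over $x_i$ alone. Put $W_i=W-x_ix_i^\top/n$, and define $W(d)$ as in (2) with $V=I$. For a closed set $\mathcal A$, $\operatorname{dist}(X,\mathcal A)$ is the least number of columns that must be changed to bring $X$ into $\mathcal A$.

**Proof of Proposition 1.** Continuity follows from compactness of $[0,1]^n$. The upper bounds follow by taking $d=0$ and $d=(1,\dots,1)$. Suppose two samples, with matrices $S$ and $S'$, differ on the index set $J$. Given $d$, put $d'=\max(d,1_J)$. Then $S'(d')=S(d')\preceq S(d)$ and $\|d'\|\le\|d\|+\sqrt{|J|}$. Minimize over $d$ and use symmetry. ∎

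**Lemma 2.** *The variables $(x_1^\top Bx_1-\operatorname{tr}B)^2$, over all $p$ and all symmetric $B$ with $\|B\|_F\le1$, are uniformly integrable. Their means are*
$$\mathcal V(B)=2\operatorname{tr}B^2+(\gamma_4-3)\sum_lB_{ll}^2 .$$
*In particular, the variables $(x_1^\top Bx_1)^2$ with $B\succeq0$ and $\operatorname{tr}B\le1$ are uniformly integrable.*

*Proof.* The formula follows by expansion. Write $x_1=x'+x''$, where $x'$ is obtained by truncating each entry at $R$ and centering it. The centered quadratic form in $x'$ has $L^4$ norm at most $C_R$, as the entries of $x'$ are independent and bounded. The difference of the two centered forms is a sum of uncorrelated terms indexed by unordered pairs of coordinates. Its $L^2$ norm is therefore at most $C$ times the $L^4$ norm of one entry of $x''$, which vanishes as $R\to\infty$. ∎

**Definition 1.** Fix $\beta\ge0$ and let $1\le t=t_n=o(n)$. A sequence of laws $Q=Q_n$ of $X$ is *admissible* if $f=dQ/d\mathbb P$ satisfies $f\le e^t$, and $f(X)\le e^\beta f(X')$ whenever $X$ and $X'$ differ in one column.

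The law $\mathbb P$ is admissible with $\beta=0$ and $t=1$. Under any admissible $Q$, events of $\mathbb P$-probability $e^{-cn}$ are negligible, and
$$\mathbb E_Q\Psi\le e^\beta\,\mathbb E_Q\mathbb E^i\Psi\qquad(\Psi\ge0). \tag{4}$$
In Lemmas 3–7, $Q$ is any admissible sequence, and "w.h.p." means with $Q$-probability tending to one. Constants $C$ depend on neither $n$ nor $\beta$.

**Lemma 3.** (a) *If $D_i$ are $\mathbb P$-martingale differences, then*
$$\mathbb E_Q\Big|\sum_iD_i\Big|\le3e^{\beta/2}\sqrt t\,\Big(\mathbb E_Q\sum_i\mathbb E_{i-1}|D_i|^2\Big)^{1/2}.$$

(b) *Suppose that for each $i$ there is $\Psi_i$, free of $x_i$, with $\mathbb E^i|\Psi-\Psi_i|^2\le\kappa^2/n^2$. Then $\mathbb E_Q|\Psi-\mathbb E\Psi|\le3e^{\beta/2}\kappa\sqrt{t/n}$.*

(c) *If $\mathcal A=\mathcal A_n$ is closed and $\mathbb P(\mathcal A)\ge1/2$, then $\operatorname{dist}(X,\mathcal A)=o_Q(n)$.*

*Proof.* Under $Q$, the conditional density of $x_i$ given the past is $q_i=\mathbb E_if/\mathbb E_{i-1}f\le e^\beta$. For $0\le q\le e^\beta$ we have $(q-1)^2\le2e^\beta(q\log q-q+1)$. Hence
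$$\sum_i\mathbb E_Q\mathbb E_{i-1}(q_i-1)^2\le2e^\beta\,\mathbb E_Q\log f\le2e^\beta t.$$
Let $\Sigma=\mathbb E_Q\sum_i\mathbb E_{i-1}|D_i|^2$. The conditional mean of $D_i$ under $Q$ is $\mathbb E_{i-1}\{(q_i-1)D_i\}$. By Cauchy–Schwarz, the sum of these means has $L^1(Q)$ norm at most $(2e^\beta t\Sigma)^{1/2}$. What remains is a $Q$-martingale with second moment at most $e^\beta\Sigma$. This proves (a).

Part (b) is (a) applied to $D_i=(\mathbb E_i-\mathbb E_{i-1})(\Psi-\Psi_i)$.

For (c), take $\Psi=\operatorname{dist}(X,\mathcal A)/n$, for which $\kappa=1$. Since $\mathbb P(\Psi=0)\ge1/2$, part (b) under $\mathbb P$ gives $\mathbb E\Psi\le6/\sqrt n$. Now apply (b) under $Q$. ∎

**Lemma 4** (Lower edge). *For each $\varepsilon>0$ there is $\delta>0$, not depending on $Q$, such that w.h.p., for all $d\in[0,1]^n$ with $\|d\|\le\delta\sqrt n$,*
$$\lambda_p(W(d))\ge a-\varepsilon,\qquad\lambda_{p-M_a}(S(d))\ge a-\varepsilon.$$

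*Proof.* Obtain $V_0$ from $V$ by setting the $M_a$ smallest spikes to one. The two matrices agree on a subspace of codimension $M_a$, so $\lambda_{p-M_a}(S(d))\ge\lambda_p(V_0W(d)V_0)$. We bound the right side. The same argument applies with $I$ in place of $V_0$.

Put $Z_J=\lambda_p(V_0W(1_J)V_0)$, with unit eigenvector $v$. Adding an independent column $x'$, or substituting it for an existing one, raises $Z_J$ by at most $(v^\top V_0x')^2/n$. With Lemma 1(b), this gives $\mathbb EZ_J\ge a-o(1)-C|J|/n$.

We use [7, Corollary 3]: if $Z^{(i)}$ is obtained from $Z$ by resampling $x_i$, and $\sum_i\mathbb E\{(Z^{(i)}-Z)_+^2\mid X\}\le\kappa$, then $\mathbb P(Z<\mathbb EZ-s)\le e^{-s^2/(4\kappa)}$. Here $\kappa=C/n$. For small $\eta>0$, a union bound shows that $Z_J\ge a-\varepsilon/2$ for all $|J|\le\eta n$, except with $\mathbb P$-probability $e^{-cn}$.

Finally, given $d$, the set $J=\{i:d_i>\varepsilon/2\}$ has at most $4\delta^2n/\varepsilon^2$ elements, and $W(d)\succeq(1-\varepsilon/2)W(1_J)$. Take $\delta$ small and recall that $a<1$. ∎

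No exponential bound is available at the upper edge, so a different argument is needed. We show that an excess of $\lambda_1(W)$ over $b$ would have to be spread over a positive fraction of the columns.

**Lemma 5** (Upper edge). *$\lambda_1(W)\le b+o_Q(1)$.*

*Proof.* Fix $\varepsilon>0$. Let
$$\theta=y\int(b-x)^{-1}dF_y(x)=\frac{\sqrt y}{1+\sqrt y}<1,$$
and choose $\delta>0$ with $(1+\delta)^2(\theta+2\delta)<1$. By Lemmas 1(b) and 3(c), $X$ agrees, outside a set $J$ of $o_Q(n)$ columns, with a sample whose matrix $W'$ satisfies
$$\lambda_1(W')\le b+\varepsilon,\qquad\operatorname{tr}(b+2\varepsilon-W')^{-1}\le\theta n.$$

*Step 1: two leave-one-out bounds.* Let $(\mu_{il},e_{il})$ be the ordered eigenpairs of $W_i$. Put
$$c_{il}=\min\Big\{\frac2\varepsilon\Big(\frac nl\Big)^{1/4},\ \frac1{(b+2\varepsilon-\mu_{il})_+}\Big\},\qquad B_i=\sum_lc_{il}e_{il}e_{il}^\top .$$
The matrix $B_i$ is free of $x_i$, and $\|B_i\|_F^2\le8n/\varepsilon^2$. Lemma 2 and (4) give
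$$Q(|x_i^\top B_ix_i-\operatorname{tr}B_i|>\delta n)=o(1/n)$$
uniformly in $i$. For $l>|J|$ we have $\mu_{il}\le\lambda_l(W)\le\lambda_{l-|J|}(W')$. Thus $\operatorname{tr}B_i\le\theta n+C\varepsilon^{-1}n^{1/4}|J|^{3/4}$, and w.h.p.
$$x_i^\top B_ix_i\le(\theta+2\delta)n\quad\text{for all }i. \tag{5}$$

Let $\Pi_{il}$ project onto $e_{i1},\dots,e_{i,\min(l,p)}$, and put $R_i=\max_{l\ge1}l^{-1}\|\Pi_{il}x_i\|^2$. The $l$th term has $\mathbb E^i$-mean at most one and variance at most $C/l$. Restricting $l$ to powers of two loses at most a factor two, so $\mathbb E^iR_i^2\le C$. By (4), $n^{-1}\sum_iR_i^2=O_Q(1)$.

*Step 2: choice of a level.* Suppose that (5) holds and $\lambda_1(W)>b+3\varepsilon$. Let $q$ maximize $\lambda_l(W)+\varepsilon(l/n)^{1/4}$ over $l\le p$, and put $\zeta=\lambda_q(W)$. Then $\zeta>b+2\varepsilon$. For $l>16q$, maximality gives $\lambda_l(W)\le\zeta-\frac\varepsilon2(l/n)^{1/4}$. Hence
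$$0<(\zeta-\mu_{il})^{-1}\le c_{il}\qquad(l>16q). \tag{6}$$
Consider
$$\Phi(B)=\operatorname{tr}(B-\zeta)_+=\max_{0\preceq P\preceq I}\operatorname{tr}P(B-\zeta).$$
It is monotone, and adding a positive semidefinite matrix raises it by at most the trace of that matrix. At $B=W$, the maximum is attained by the projector $\Pi$ onto the first $q$ eigenvectors.

*Step 3: no small set of columns carries $\Pi$.* Write $x_i=x'+x''$ with $x'=\Pi_{i,16q}x_i$. Then
$$W+\frac\delta nx_ix_i^\top\preceq W_i+\frac{(1+\delta)^2}nx''x''^\top+\frac{(1+\delta)^2}{\delta n}x'x'^\top .$$
The term in $x''$ acts on the span of the $e_{il}$ with $l>16q$. By (5) and (6),
$$\frac{(1+\delta)^2}n\sum_{l>16q}\frac{(e_{il}^\top x_i)^2}{\zeta-\mu_{il}}<1.$$
So this term leaves all eigenvalues on that span below $\zeta$, and does not change $\Phi(W_i)$. Therefore
$$\Phi(W)+\frac\delta n\|\Pi x_i\|^2\le\Phi\Big(W+\frac\delta nx_ix_i^\top\Big)\le\Phi(W)+\frac{(1+\delta)^2}{\delta n}\|x'\|^2,$$
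which gives $\|\Pi x_i\|^2\le CqR_i$. It follows that
$$b+2\varepsilon<\frac1q\operatorname{tr}\Pi W\le\lambda_1(W')+\frac Cn\sum_{i\in J}R_i\le b+\varepsilon+C\Big(\frac{|J|}n\cdot\frac1n\sum_iR_i^2\Big)^{1/2}.$$
The last term is $o_Q(1)$, so $Q\{\lambda_1(W)>b+3\varepsilon\}\to0$. ∎

**Lemma 6** (Expansion of an outlier). *There are real symmetric matrices $A_i=A_i(x_1,\dots,x_{i-1})$, not depending on $Q$, with $\|A_i\|_F\le C$, such that $\xi_i=x_i^\top A_ix_i-\operatorname{tr}A_i$ satisfy*
$$\lambda_j(S)=\phi_n(\alpha_k)+\frac1n\sum_i\xi_i+o_Q\big(\sqrt{t/n}\big),\qquad\frac1n\sum_i\mathbb E_{i-1}\xi_i^2=\tau_n^2+o_Q(1).$$

*Proof. Step 1: resolvents.* For nonreal $z$ in a bounded set, put $G=(W-z)^{-1}$, $G_i=(W_i-z)^{-1}$ and $h_i=(1+x_i^\top G_ix_i/n)^{-1}$. We use the standard relations
$$G=G_i-\frac{h_i}nG_ix_ix_i^\top G_i,\quad Gx_i=h_iG_ix_i,\quad|h_i|\le\frac{|z|}{|\Im z|},\quad|h_i|\,\|G_ix_i\|^2\le\frac n{|\Im z|}. \tag{7}$$
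We write $C_z$ for quantities bounded by $C|\Im z|^{-L}$, where $L$ is an absolute integer large enough for the finitely many uses below. By (7) and Lemma 3(b),
$$\mathbb E_Q\|U^\top GU-\mathbb EU^\top GU\|\le e^{\beta/2}C_z\sqrt{t/n}, \tag{8}$$
and the same holds for $p^{-1}\operatorname{tr}G$. By Lemma 1, $U^\top GU\to\mathfrak m(z)I$ and $p^{-1}\operatorname{tr}G\to\mathfrak m(z)$ in $Q$-probability.

*Step 2: location.* With $\Theta=\operatorname{diag}(1-1/\alpha_l)$ we have $T^{-1}=I-U\Theta U^\top$, so
$$\det(S-z)=\det T\,\det(W-z)\,\mathcal D(z,U^\top GU),\qquad\mathcal D(z,B)=\det(I+z\Theta B).$$
By Lemmas 4 and 5, the spectrum of $W$ lies within $o_Q(1)$ of $[a,b]$. Vitali's theorem then shows that the last factor converges, locally uniformly off $[a,b]$ and in $Q$-probability, to $\prod_l\{1+(1-1/\alpha_l)z\mathfrak m(z)\}$.

The map $z=\phi(\alpha)$ sends $\{|\alpha-1|>\sqrt y\}$ conformally onto $\mathbb C\setminus[a,b]$, and $z\mathfrak m(z)=-\alpha/(\alpha-1)$. The zeros of the limit are thus simple, and they are the points $\phi(\alpha_l)$ with $\alpha_l$ distant. Also $\|S\|\le C$ w.h.p. By Hurwitz's theorem, w.h.p. $S$ has exactly one eigenvalue near each of these points, and all others are near $[a,b]$. In particular $\lambda_j(S)\to z_k:=\phi(\alpha_k)$.

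*Step 3: linearization.* Let $\Gamma$ be a circle of radius $\rho$ about $z_k$, whose closed disc avoids $[a,b]$ and the other zeros. The polynomial $g(z)=\{1-(z-z_k)^2/\rho^2\}^L$ has modulus $(2|\Im z|/\rho)^L$ on $\Gamma$. For $|w-z_k|\le\rho/2$, define
$$H(w)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g(z)}{g(w)(z-w)}\,U^\top G(z)U\,dz .$$
This is bounded and analytic for every $X$, and w.h.p. it equals $U^\top G(w)U$. Uniformly in $w$, $\mathbb EH\to\mathfrak mI$ by dominated convergence, and $H-\mathbb EH=O_Q(\sqrt{t/n})$ by (8). Cauchy's estimate gives the same order for the derivative of $H-\mathbb EH$ near $z_k$.

Let $\bar\lambda\to z_k$ be the simple, real zero of $\mathcal D(w,\mathbb EH(w))$. The matrix $I+z_k\mathfrak m(z_k)\Theta$ is diagonal, and only its $k$th diagonal entry vanishes. So at $(z_k,\mathfrak m(z_k)I)$, the gradient of $\mathcal D$ in $B$ involves only $B_{kk}$. Expanding $\mathcal D(\lambda_j,H(\lambda_j))=0$ gives, for a real constant $\kappa$,
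$$\lambda_j(S)-\bar\lambda=\Psi-\mathbb E\Psi+o_Q\big(\sqrt{t/n}\big),\qquad\Psi=\kappa H_{kk}(z_k)=\int_\Gamma u^\top Gu\,d\nu .$$
Here $u=u_k$, and $\nu$ is a conjugation-symmetric complex measure with $d|\nu|\le C|\Im z|^L|dz|$.

*Step 4: martingale approximation.* As in [2], we reveal one column at a time. By (7), the martingale differences of $\Psi$ are
$$D_i=-\frac1n(\mathbb E_i-\mathbb E_{i-1})\int h_i\,(x_i^\top G_iu)^2\,d\nu .$$
Replacing $h_i$ by $h=\{1+y\mathfrak m(z)\}^{-1}$ turns $D_i$ into $\xi_i/n$, where
$$A_i=-\mathbb E_{i-1}\int h\,G_iuu^\top G_i\,d\nu .$$
The error satisfies
$$\mathbb E_Q\mathbb E_{i-1}|nD_i-\xi_i|^2\le C\int\mathbb E_Q\mathbb E_{i-1}\big\{|h_i-h|^2|x_i^\top G_iu|^4\big\}\,d|\nu|. \tag{9}$$
Now $\mathbb E_Q\mathbb E_{i-1}$ is expectation under the law with density $\mathbb E_{i-1}f$. That law is admissible for any choice $i=i_n$, and $x_i$ is independent of the other columns under it. So $h_i\to h$ in probability, by Step 1 and Lemma 2. Moreover $|h_i-h|\le C_z$, and $|x_i^\top G_iu|^4$ is uniformly integrable for each $z$. By dominated convergence, (9) tends to zero uniformly in $i$. Lemma 3(a) gives
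$$\Psi-\mathbb E\Psi=\frac1n\sum_i\xi_i+o_Q\big(\sqrt{t/n}\big).$$

*Step 5: conditional variances.* We have $\mathbb E_{i-1}\xi_i^2=\mathcal V(A_i)$. For $l<i$, let $G_{il}$ and $A_{il}$ be $G_i$ and $A_i$ with $x_l$ set to zero. Write $\psi=G_{il}u$ and $e=G_iu-\psi$. By (7), for every vector $w$,
$$\|e\|\le C_z,\qquad\|e\|^2\le\frac{C_z}n|x_l^\top\psi|^2,\qquad|w^\top e|\le\frac{C_z}n|x_l^\top G_{il}w|\,|x_l^\top\psi| .$$
Also $A_i-A_{il}=-\mathbb E_{i-1}\int h(\psi e^\top+e\psi^\top+ee^\top)\,d\nu$. Since $\mathcal V$ is a bounded quadratic form,
$$\mathcal V(A_i)-\mathcal V(A_{il})=\operatorname{tr}B(A_i-A_{il})+O(\|A_i-A_{il}\|_F^2),$$
where $B$ is symmetric, is determined by $A_{il}$, and has $\|B\|\le C$. Therefore
$$|\mathcal V(A_i)-\mathcal V(A_{il})|\le\frac1n\,\mathbb E_{i-1}\int C_z\big(|x_l^\top\psi|^2+|x_l^\top G_{il}B\psi|^2\big)\,d|\nu| .$$
The vectors $\psi$ and $G_{il}B\psi$ are free of $x_l$, so the right side has $\mathbb E^l$-second moment at most $C/n^2$. Lemma 3(b), applied to each $\mathcal V(A_i)$, yields $n^{-1}\sum_i\mathcal V(A_i)=\bar v+o_Q(1)$, where $\bar v=n^{-1}\sum_i\mathbb E\mathcal V(A_i)$.

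*Step 6: the constants.* The numbers $\bar\lambda$ and $\bar v$ do not depend on $Q$, so we identify them under $\mathbb P$. Lemma 2 gives the Lindeberg condition for the $\xi_i$. By the martingale CLT, $\sqrt n\{\lambda_j(S)-\bar\lambda\}$ converges weakly to $N(0,v)$ along any subsequence on which $\bar v\to v$. Comparison with Lemma 1(a) forces $\bar v-\tau_n^2\to0$ and $\sqrt n\{\bar\lambda-\phi_n(\alpha_k)\}\to0$. ∎

**Lemma 7** (Trimming is inactive). *There is $K_0$, depending only on the spikes, $y$ and $\gamma_4$, such that for $K\ge K_0$, w.h.p. $\tilde\lambda_j=\lambda_j(S)$. Likewise, w.h.p. $\Lambda_l=\lambda_1(S)+\dots+\lambda_l(S)$ for $l\le M_b$.*

It is essential that $K_0$ does not depend on $\beta$.

*Proof. Step 1: fourth moments along an outlier eigenvector.* Let $v$ be a unit eigenvector for $\lambda=\lambda_j(S)$. We show that w.h.p.
$$\frac1n\sum_i(v^\top Vx_i)^4\le C. \tag{10}$$
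The eigenvector equation gives $Vv=-\lambda G(\lambda)U\Theta U^\top Vv$. By Cauchy's formula, w.h.p. $|v^\top Vx_i|\le CY_i$ for all $i$, where
$$Y_i^2=\int_\Gamma\|U^\top G(z)x_i\|^2\,|g(z)|\,|dz| .$$
By (7), $Y_i^2$ is bounded by a positive semidefinite quadratic form in $x_i$, whose matrix is free of $x_i$ and has bounded trace. Lemma 2 gives a constant $C_1$ and numbers $\delta_R\to0$ such that
$$\mathbb E^iY_i^4\le C_1,\qquad\mathbb E^i\big[Y_i^4\,1\{Y_i>R\}\big]\le\delta_R .$$
In particular $n^{-1}\sum_iY_i^4=O_Q(1)$, by (4).

To remove the dependence on $\beta$, we use Lemma 3(c). Outside a set $J$ of $o_Q(n)$ columns, $X$ agrees with a sample $X'$ for which $\lambda_1(W')\le b+1$ and $n^{-1}\sum_iY_i'^4\le3C_1$. Let $G_J$ be the resolvent of $W(1_J)=W'(1_J)$. By Lemmas 4 and 5, w.h.p. $\|G_J\|\le C$ on $\Gamma$. Let $X_J$ consist of the columns of $X$ in $J$. Since $G_J-G=n^{-1}G_JX_JX_J^\top G$ and $\|X_J\|^2\le Cn$,
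$$\|(G_J-G)U\|_F^2\le\frac Cn\sum_{i\in J}\|U^\top Gx_i\|^2 .$$
The same holds for $X'$. Moreover
$$\frac1n\sum_{i\notin J}(Y_i-Y_i')^2\le\|W\|\int_\Gamma\|(G-G')U\|_F^2\,|g|\,|dz|.$$
Combining these bounds and using Cauchy–Schwarz,
$$\frac1n\sum_i(Y_i-Y_i')^2\le\frac Cn\sum_{i\in J}(Y_i^2+Y_i'^2)=o_Q(1).$$
Now $Y_i^4\,1\{Y_i\le R\}\le16Y_i'^4+4R^2(Y_i-Y_i')^2$. Markov's inequality for the remaining terms gives
$$\limsup_nQ\Big(\frac1n\sum_iY_i^4>48C_1+2\Big)\le e^\beta\delta_R .$$
Letting $R\to\infty$ proves (10). The argument applies to every distant spike.

*Step 2: spikes above the bulk.* Given $d$, put $\eta=\|d\|/\sqrt n$ and $\Delta=S-S(d)$, so that $0\preceq\Delta\preceq S$. If $\Pi$ projects onto any set of outlier eigenvectors, then (10) and Cauchy–Schwarz give $\operatorname{tr}\Pi\Delta\le C\eta$ for all $d$.

For $l\le M_b$, take the first $l$ eigenvectors. The Courant–Fischer and Ky Fan principles show that passing from $S$ to $S(d)$ lowers $\lambda_l$, and also $\lambda_1+\dots+\lambda_l$, by at most $C\eta$. Thus $d=0$ is optimal when $K\ge C$.

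*Step 3: spikes below the bulk.* Let $\Pi$ project onto the last $M_a$ eigenvectors. Fix $\varepsilon>0$ so that w.h.p. their eigenvalues are at most $a-4\varepsilon$. We have $\|\Delta\Pi\|^2\le\|\Delta\|\operatorname{tr}\Pi\Delta\le C\eta$. Choose $\delta$ as in Lemma 4, and so small that $\eta\le\delta$ implies $\|\Delta\Pi\|\le\varepsilon$.

Suppose $\eta\le\delta$, and let $w$ be a unit vector with $\Pi w=0$. Compressing $S(d)$ to the span of $w$ and the range of $\Pi$ gives
$$a-\varepsilon\le\lambda_{p-M_a}(S(d))\le\max\{a-4\varepsilon,\ w^\top S(d)w\}+\varepsilon .$$
Hence $w^\top S(d)w\ge a-2\varepsilon\ge\lambda_j(S)+2\varepsilon$. For a unit vector $v$ in the span of the first $j$ eigenvectors of $S$, with $s=\|(I-\Pi)v\|$, it follows that
$$v^\top S(d)v\ge\lambda_j(S)-C\eta-2\|\Delta\Pi\|s+2\varepsilon s^2\ge\lambda_j(S)-C'\eta .$$
So $\lambda_j(S(d))\ge\lambda_j(S)-C'\eta$. If instead $\eta>\delta$, the penalty alone exceeds $\lambda_j(S)$ once $K\ge a/\delta$. In both cases $d=0$ is optimal for large $K$. ∎

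**Proof of Theorem 1.** Apply Lemma 7 with $Q=\mathbb P$ on each machine. Put
$$Z_\ell=\sqrt{n_\ell}\,\{\tilde\lambda_j^{(\ell)}-\phi_{n_\ell}(\alpha_k)\}/\tau_\ell,\qquad Z=(Z_1,\dots,Z_m).$$
By Lemma 1(a) and independence, $Z$ converges weakly to $N(0,I_m)$. By Taylor's formula and Assumption 5, for a small $c_0>0$,
$$\tilde\alpha-\alpha_k=\sum_\ell\frac{\omega_\ell\sigma_\ell}{\sqrt{n_\ell}}Z_\ell+O\Big(\frac{\|Z\|^2}n\Big)\qquad\text{whenever }\|Z\|\le c_0\sqrt n. \tag{11}$$
The claim follows. ∎

**Proof of Theorem 2.** *Step 1: an upper bound under admissible laws.* Consider one machine and an admissible $Q$ with $t\to\infty$. We claim that for each $\eta>0$, w.h.p.
$$|\tilde\lambda_j-\phi_n(\alpha_k)|\le(1+3\eta)\tau_n\sqrt{2t/n}. \tag{12}$$
By Lemmas 6 and 7, it suffices to bound $|\sum_i\xi_i|$ by $(1+2\eta)\tau_n\sqrt{2tn}$. Write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is $\xi_i1\{|\xi_i|\le R\}$ minus its $\mathbb E_{i-1}$-mean.

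Freedman's inequality [10] for differences bounded by $2R$ states that
$$\mathbb P\Big(\Big|\sum_i\xi_i'\Big|\ge x,\ \sum_i\mathbb E_{i-1}\xi_i'^2\le v\Big)\le2\exp\Big(-\frac{x^2}{2v+4Rx}\Big).$$
Take $x=(1+\eta)\tau_n\sqrt{2tn}$ and $v=(1+\eta)\tau_n^2n$. Since $t=o(n)$, the bound is $2e^{-(1+\eta-o(1))t}$. As $f\le e^t$, this event has vanishing $Q$-probability. Its variance condition holds w.h.p. by Lemma 6, so $|\sum_i\xi_i'|<x$ w.h.p.

By Lemma 2, $\mathbb E_{i-1}\xi_i''^2\le\delta_R$ with $\delta_R\to0$. Lemma 3(a) gives $\mathbb E_Q|\sum_i\xi_i''|\le3e^{\beta/2}\sqrt{\delta_Rtn}$. Letting $n\to\infty$ and then $R\to\infty$ proves (12).

*Step 2: tilting toward a deviation.* Still on one machine, consider the closed set
$$\mathcal E=\big\{|\tilde\lambda_j-\phi_n(\alpha_k)|\ge\tau_nr/\sqrt n\big\}.$$
We claim that there are $r_0,c>0$ with
$$\mathbb P(\mathcal E)\le e^{-(1-\varepsilon)r^2/2}\qquad(r_0\le r\le c\sqrt n). \tag{13}$$
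Otherwise there is a subsequence along which $r\to\infty$, $r=o(\sqrt n)$ and $\mathbb P(\mathcal E)>e^{-t}$, where $t=(1-\varepsilon)r^2/2$. Fix $\beta$ so large that $K/\sqrt\beta<\varepsilon^2\tau_n/4$ for all large $n$, and define $Q$ by
$$f(X)=\frac{e^{-\beta\operatorname{dist}(X,\mathcal E)}}{\mathbb E\,e^{-\beta\operatorname{dist}(X,\mathcal E)}}\le e^{\,t-\beta\operatorname{dist}(X,\mathcal E)} .$$
This law is admissible, and $Q\{\operatorname{dist}(X,\mathcal E)>2t/\beta\}\le e^{-t}$. By Proposition 1, w.h.p.
$$|\tilde\lambda_j-\phi_n(\alpha_k)|\ge\Big(\tau_n-\frac K{\sqrt\beta}\Big)\frac r{\sqrt n}>\Big(1-\frac{\varepsilon^2}4\Big)\frac{\tau_nr}{\sqrt n}.$$
This contradicts (12) with $3\eta=\varepsilon/2$, because $(1+\varepsilon/2)\sqrt{1-\varepsilon}\le1-\varepsilon^2/4$. So (13) holds.

*Step 3: aggregation.* Return to $m$ machines and take $\varepsilon$ small. By (13), for small $c$,
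$$\mathbb E\exp\{(1-2\varepsilon)\min(Z_\ell^2,c^2n)/2\}\le C.$$
Independence and Markov's inequality give
$$\mathbb P(\|Z\|\ge r)\le Ce^{-(1-2\varepsilon)r^2/2}\qquad(0\le r\le c\sqrt n). \tag{14}$$
After decreasing $c$, (11) and Cauchy–Schwarz give $|\tilde\alpha-\alpha_k|\le(1+\varepsilon)s_n\|Z\|$ on $\{\|Z\|\le c\sqrt n\}$. Since $\varepsilon$ is arbitrary, (i) follows for $r$ above some constant $r_1$. For $r\le r_1$ and large $n$, it follows from Theorem 1 and $\mathbb P\{|N(0,1)|>r\}\le e^{-r^2/2}$.

The estimator is bounded and $s_n\asymp n^{-1/2}$. So (i) extends to all $r$ with a smaller positive constant in the exponent, which gives (ii).

Finally, $\tilde\alpha$ is a bounded function of $(\tilde\lambda_j^{(\ell)})_\ell$, Lipschitz on a fixed neighborhood of $(\phi_{n_\ell}(\alpha_k))_\ell$. By (14), the uncorrupted values lie well inside that neighborhood, except with probability $e^{-cn}$ for some $c>0$. Proposition 1 gives (iii). ∎

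**Proof of Theorem 3.** Let $\bar{\mathbb P}_\alpha$ be the law under which each machine has its own independent, uniformly distributed spike direction. An invariant estimator has the same law under $\bar{\mathbb P}_\alpha$ as in the original model. If $m=1$, then $\bar{\mathbb P}_\alpha$ is a mixture of the original models. In both cases it suffices to bound the error under $\bar{\mathbb P}_\alpha$. The following likelihood expansion is of the type used at the scale $n^{-1/2}$ in [9].

Consider one machine, and put $\kappa=1-1/\alpha$ and $\lambda_l=\lambda_l(S)$. The density of the observations relative to the standard Gaussian law is $\alpha^{-n/2}\int e^{n\kappa u^\top Su/2}du$, where $du$ is uniform on the sphere. Parametrize the sphere by the last $p-1$ coordinates in an eigenbasis of $S$. Up to a factor free of $\alpha$, the density becomes
$$\alpha^{-n/2}e^{n\kappa\lambda_1/2}\kappa^{-(p-1)/2}\;\mathbb E_\zeta\big[(1-\|\zeta\|^2)^{-1/2};\ \|\zeta\|<1\big],$$
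where $\zeta_2,\dots,\zeta_p$ are independent centered normal variables with variances $\{n\kappa(\lambda_1-\lambda_l)\}^{-1}$.

Let $\alpha\to\alpha_0$ and work under $\bar{\mathbb P}_{\alpha_0}$. With probability tending to one, these variances are all of order $1/n$, and
$$\mathbb E_\zeta\|\zeta\|^2\to\frac{y\alpha_0}{(\alpha_0-1)(\alpha_0-1+y)}<1$$
in probability. So $\|\zeta\|^2$ stays below a constant less than one, except with $\zeta$-probability $e^{-cn}$. Its density is at most $Cn$, because that of $\zeta_2^2+\zeta_3^2$ is. Hence $\mathbb E_\zeta[(1-\|\zeta\|^2)^{-3/4};\|\zeta\|<1]\le Cn$. By Hölder's inequality, the expectation in the density lies between two positive constants.

Up to $O_P(1)$ and terms free of $\alpha$, the log-likelihood is therefore
$$\tfrac12(-n\log\alpha+n\kappa\lambda_1-p\log\kappa).$$
Its derivative in $\alpha$ is $n\{\lambda_1-\phi_n(\alpha)\}/(2\alpha^2)$. Here $\lambda_1=\phi_n(\alpha_0)+O_P(n^{-1/2})$ and $\sigma_n^2=2\alpha_0^2/\phi_n'(\alpha_0)$. Integrating and summing over the machines gives
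$$\log\frac{d\bar{\mathbb P}_{\alpha_0\pm\eta_n}}{d\bar{\mathbb P}_{\alpha_0}}=-\frac{r^2}2\{1+o_P(1)\}.$$
One of the events $\{\check\alpha\le\alpha_0\}$ and $\{\check\alpha\ge\alpha_0\}$ has $\bar{\mathbb P}_{\alpha_0}$-probability at least $1/2$. Under $\alpha_0+\eta_n$ or $\alpha_0-\eta_n$ respectively, that event forces an error of at least $\eta_n$, and it has probability at least $\exp\{-(1+o(1))r^2/2\}$. ∎
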